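# Learning Conjunctions of Clauses from Tractable Constraint Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horn sentences are easy to satisfy and, with membership queries, easy to learn. We show that these two properties go together over every finite domain. Consider any class of relations that contains the unary relations and is closed under conjunction and existential quantification. If the class lies on the tractable side of Bulatov's dichotomy for conservative constraint satisfaction, then it is PAC-learnable with membership queries in time polynomial in the numbers of variables and clauses. Otherwise it is as hard to learn as general CNF. Clauses may have any length, and one algorithm handles every tractable class. On a three-element domain the same dichotomy holds when only the singleton unary relations are required.

**Keywords.** Horn sentences, membership queries, PAC learning, constraint satisfaction, polymorphisms, dichotomy

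## 1. The problem

Valiant (1984) showed that conjunctions of short clauses are learnable in polynomial time. Few such results are known for clauses of unbounded length. The central one is due to Angluin, Frazier and Pitt (1992), who learn Horn sentences with equivalence and membership queries. They observed that allowing a second positive literal per clause makes the problem as hard as learning general CNF, so that Horn sentences appear to lie on the boundary of efficient learning. They also pointed out that Horn sentences differ from general CNF in having an efficient satisfiability test. Where does the rest of the boundary run, and is the connection with satisfiability an accident?

Both properties of Horn sentences come from the fact that their models are closed under intersection. The theory of constraint satisfaction classifies relations over any finite domain by such closure operations, called *polymorphisms*. A class of relations is *conservative* if it can restrict a variable to an arbitrary set of values. Bulatov (2011) determined which conservative classes have a tractable satisfiability problem; shorter proofs are in Barto (2011) and Bulatov (2016). Bulatov (2006) did the same for all classes on three values.

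Polymorphisms have been applied to learning when the target is measured by the size of a formula *with hidden variables*. This work began with Dalmau (1999) and Dalmau and Jeavons (2003). Idziak et al. (2010) showed that classes with an edge polymorphism are learnable. Chen and Valeriote (2019) proved the matching cryptographic hardness for the remaining finite constraint languages. Under that measure Horn relations are on the hard side, so the theorem of Angluin, Frazier and Pitt lies outside the classification; ten Cate (2026) discusses the contrast. Extensions of the Horn algorithm, such as that of Hermo and Ozaki (2020), treat particular families of formulas.

We measure a target by its number of clauses, as Angluin, Frazier and Pitt do. On two values, the resulting classification follows from their theorem, the algorithms for 2-CNF and linear equations, and Post's lattice. On larger domains, earlier methods cover classes with a semilattice or an edge polymorphism. They already miss the relations closed under taking the winner of rock–paper–scissors in each coordinate.¹ A general tractable conservative class mixes such cycles with Horn-like, 2-CNF-like and linear behavior.

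Our main result (Theorems 1 and 3) is the following.

> *A conservative class on the tractable side of Bulatov's dichotomy is PAC-learnable with membership queries in time polynomial in the numbers of variables, clauses and values. Every other conservative class is as hard to learn with membership queries as general CNF.*

General CNF is believed to be hard to learn. Daniely and Vardi (2021) prove this for random examples, assuming local pseudorandom generators, and Angluin and Kharitonov (1995) give cryptographic evidence that membership queries do not help. If the belief is correct, the boundary of learning and the boundary of satisfiability coincide for conservative classes.

We prove the same dichotomy on three values for all classes that can fix a variable to a constant (Theorem 4). We also show that the learner must be told the polymorphism: renamable Horn sentences are as hard to learn as general CNF (Theorem 5).

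Section 2 contains definitions. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 derives the dichotomies, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Sentences and classes

Let $D$ be a set of $d\ge 2$ values. For $x\in D^n$, $S\subseteq D^n$ and a set $J$ of coordinates, $x_J$ and $S_J$ denote projections. We write $S_i$ and $S_{ij}$ for projections on one or two coordinates. The tuple $x[i:=a]$ is $x$ with its $i$th entry replaced by $a$.

**Definition 1.** A *clause* is a disjunction $\bigvee_{i\in I}(x_i\ne a_i)$. A tuple $x$ *violates* it if $x_I=a$. A *sentence* is a conjunction of clauses. The *size* of a relation is the least number of clauses in a sentence that defines it.

For $d=2$ these are ordinary CNF formulas.

**Definition 2.** A *class* is a set of relations over $D$ that contains equality and every relation definable from its members by conjunction and existential quantification. It is *conservative* if it contains every subset of $D$. A *polymorphism* of the class is an operation on $D$ that, applied coordinatewise, preserves each of its relations.

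A nonempty relation belongs to a class exactly when every polymorphism of the class preserves it (Geiger, 1968).

### 2.2. Kings and hulls

**Definition 3.** A ternary operation $t$ is a *conservative weak near-unanimity operation* if, for all $a,b,c$,
$$t(a,b,c)\in\{a,b,c\}\qquad\text{and}\qquad t(a,a,b)=t(a,b,a)=t(b,a,a).$$

We will see that a conservative class is on the tractable side exactly when it has such a polymorphism. Following Bulatov, we sort pairs of distinct values into three kinds.

- The value $b$ *beats* $a$ if $t(a,a,b)=t(a,b,b)=b$.
- The pair $\{a,b\}$ is a *majority pair* if $t(a,a,b)=a$ and $t(a,b,b)=b$.
- The pair $\{a,b\}$ is a *minority pair* if $t(a,a,b)=b$ and $t(a,b,b)=a$.

No value beats itself, and beating need not be transitive. Put $a\cdot b=t(a,t(a,a,b),t(a,a,b))$. Checking the cases gives
$$a\cdot b=\begin{cases}b&\text{if $b$ beats $a$,}\\ a&\text{otherwise.}\end{cases}$$

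Through Section 5.1, each coordinate has a fixed operation as in Definition 3. Different coordinates may have different operations, and we write $t$ for all of them. A relation is *closed* if coordinatewise application of $t$ preserves it. The product then preserves it too. A closed relation remains closed when it is projected, or when a coordinate is restricted to a set of values.

The least closed relation containing $Y$ is written $\langle Y\rangle$. It lies in $box(Y)=Y_1\times\dots\times Y_n$.

**Definition 4.** Suppose $b$ beats $a$. A value $e$ *defends $a$ against $b$* if $e$ beats $b$ and does not beat $a$. A value $a\in B$ is a *king* of $B$ if it has a defender in $B$ against each member of $B$ that beats it. A tuple $z$ is a *king* of $Y\subseteq D^n$ if each $z_i$ is a king of $Y_i$.

A king of $Y$ need not belong to $Y$. For tournaments, the kings of a set of values are those of Landau (1953), and they form the uncovered set of Miller (1980).

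**Lemma 1.** *Suppose $a$ is a king of $B$ but not of $B\cup\{c\}$. Then $c$ beats $a$, every member of $B$ that beats $c$ also beats $a$, and $c$ is a king of $B\cup\{c\}$.*

**Proof:** The value against which $a$ has no defender must be $c$. This gives the first two claims. If $b\in B$ beats $c$, then it beats $a$, and some $e\in B$ defends $a$ against $b$. Since $e$ does not beat $a$, it does not beat $c$. So $e$ defends $c$ against $b$. □

**Definition 5.** Let $z$ be a king of $Y$ and let $x\in D^n$. The *successor* $succ(z,Y,x)$ has $i$th entry $z_i$ if $z_i$ is a king of $Y_i\cup\{x_i\}$, and $x_i$ otherwise. We say that coordinate $i$ is *kept* or *switched*, respectively.

By Lemma 1, the successor is a king of $Y\cup\{x\}$. In the Horn case $t$ is conjunction, false beats true, and the successor is the intersection of $z$ and $x$.

**Definition 6.** Let $\Phi(x)\in\mathbb F_2^{\,n^2d^2}$ list the truth values of the statements "$x_i=a$ and $x_j=b$," for all $i,j,a,b$. Define
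$$hull(Y)=\{x:\Phi(x)\in\operatorname{span}\Phi(Y)\},\qquad rank(Y)=\dim\operatorname{span}\Phi(Y).$$

A hull is specified by at most $n^2d^2$ tuples, and membership in it is decided by Gaussian elimination. The sets $Y$ and $hull(Y)$ have the same projections on one or two coordinates. Also, $x\in hull(Y)$ implies $x_J\in hull(Y_J)$, and $hull(\emptyset)=\emptyset$.

**Lemma 2.** *The hull of a closed relation $S$ is closed.*

**Proof:** The entry of $\Phi(t(x,y,w))$ indexed by $(i,j,a,b)$ is the sum of
$$\Phi(x)_{i,j,a_1,b_1}\,\Phi(y)_{i,j,a_2,b_2}\,\Phi(w)_{i,j,a_3,b_3}$$
over all choices with $t(a_1,a_2,a_3)=a$ and $t(b_1,b_2,b_3)=b$. Thus $\Phi(t(x,y,w))$ is a trilinear function of $\Phi(x),\Phi(y),\Phi(w)$. For $x,y,w\in hull(S)$, it therefore expands into a sum of vectors $\Phi(t(x',y',w'))$ with $x',y',w'\in S$. Each of these lies in $\Phi(S)$. □

### 2.3. The learning protocol

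The target is a relation $R\subseteq D^n$ of size at most $m$. Its members are *positive*, and other tuples are *negative*. The learner is given $n,m,\varepsilon,\delta$. It may draw labeled examples from an unknown distribution, and it may ask for the label of any tuple (a *membership query*). With probability at least $1-\delta$, it must output a hypothesis that can be evaluated in polynomial time and has error at most $\varepsilon$. We call a family of targets *learnable* if this can be done in time polynomial in $n,m,1/\varepsilon,1/\delta$.

## 3. The algorithm KINGS

### 3.1. Two approaches that fail

One might introduce a Boolean variable for each statement $x_i=a$. Every sentence then becomes Horn. But the Horn algorithm intersects examples, and the intersection of two encoded tuples assigns no value to the coordinates on which they differ. The target's oracle cannot answer the resulting query.

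A better idea is to replace intersection by the product. We would collect a group of examples whose running product stays negative, and then look for a simple constraint that the positive members of the group satisfy and some other member violates. In the Horn case the running product only moves downward, and this is what guarantees such a constraint.

Cycles destroy the guarantee. Suppose 1 beats 0, 2 beats 1, and 0 beats 2. Add a value $0'$ that beats 0 and otherwise behaves like 0. A coordinate that receives $0',1,2,0$ in turn ends at 0, having forgotten $0'$. The closed relation $\{0,0'\}^3\setminus\{000\}$ shows the danger: its missing tuple satisfies all its pairwise constraints and even lies in its hull.

### 3.2. Description of KINGS

We use the successor instead of the product, so that a value is abandoned only when the group cannot defend it. The hypothesis is a conjunction of *rules* $B\Rightarrow L$, where $B$ is a box and $L$ is a hull. A tuple satisfies the rule unless it lies in $B\setminus L$.

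```
 1  X := the sample;  P := its positive members;  H := no rules
 2  WHILE X contains a negative example
 3      z := some negative example in X;  Y := {z}
 4      WHILE succ(z,Y,x) is negative for some x in X \ Y
 5          z := succ(z,Y,x)
 6          Y := Y ∪ {x}
 7      add the rule  box(Y) ⇒ hull(P ∩ Y)  to H
 8      delete from X every example that violates this rule
 9  RETURN H
```
*Figure 1.* The algorithm KINGS. Line 4 uses membership queries.

A pass through lines 3–8 is a *round*. The algorithm needs to know only which values beat which. Merging examples and testing the result with a query is the idea of Angluin, Frazier and Pitt. Taking the span of positive examples is the usual way to learn linear equations (Helmbold, Sloan & Warmuth, 1992).

### 3.3. A sample run

Let $D=\{0,1,2\}$, where 1 beats 0, 2 beats 1, and 0 beats 2. Let the target be
$$(x_1\neq 2)\wedge(x_1=0\Rightarrow x_2=x_3).$$
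Suppose the negative examples are 002, 020, 012 and the positive examples are 000, 011, 022, 102.

Start with $z=002$. The example 020 is refused, because its successor is the positive tuple 000. The example 022 is accepted and leaves $z$ unchanged. So does 012, because 2 now defends 0 against 1 in the second coordinate. Next 011 is accepted, which supplies a defender for 2 in the third coordinate. Now 020 is accepted after all, and so is 000. The example 102 is refused. The resulting rule is
$$\{0\}\times D\times D\ \Rightarrow\ \{000,011,022\},$$
and it deletes all three negative examples.

## 4. Correctness and running time

We first prove that every round deletes an example. We then prove that the group $Y$ found in a round is determined by the current sample and one clause of the target. Together these facts bound the number of rounds independently of the sample size.

### 4.1. Kings of closed relations

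The first lemma plays the part of the linkage lemma in Bulatov (2016). That lemma concerns certain terminal components of the domain. Kings need not lie in those components, so we give a separate argument.

**Lemma 3.** *Let $(\alpha,a)$ be a king of a closed binary relation $Q$, and let $e\in Q_2$ defend $a$ against $b$. Suppose that $(\alpha,b)\in Q$, and that $(\beta,a),(\beta,b)\in Q$ for some $\beta$. Then $(\alpha,e)\in Q$.*

**Proof:** Write $F(\gamma)=\{c:(\gamma,c)\in Q\}$. Call a set $A\supseteq\{a,b\}$ *rooted* if each of its members can be reached from $a$ by a sequence in $A$ in which each term beats its predecessor. The set $\{a,b\}$ is rooted. Choose $\beta$ and a rooted $A\subseteq F(\beta)$ with $|A|$ as large as possible. We use two facts.

(i) *If $a\in F(\gamma)$ and $\beta$ does not beat $\gamma$, then $A\subseteq F(\gamma)$.* Indeed, if $c\in F(\gamma)$ and $c'\in A$ beats $c$, then $(\gamma,c)\cdot(\beta,c')=(\gamma,c')$.

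(ii) *If $r\in Q_2$ defends $a$ against some $q\in A$, then $r\in A$.* Take $(\gamma,r)\in Q$ and put $\beta'=\beta\cdot\gamma$. Multiplying $(\beta,a)$ and $(\beta,q)$ on the right by $(\gamma,r)$ shows that $a,r\in F(\beta')$. Since $\beta$ does not beat $\beta'$, fact (i) gives $A\cup\{r\}\subseteq F(\beta')$. This set is rooted, so $r\in A$.

In particular $e\in A$. It suffices to find $\gamma$ that does not beat $\alpha$ and has $e\in F(\gamma)$, for then $(\alpha,b)\cdot(\gamma,e)=(\alpha,e)$. If $\beta$ does not beat $\alpha$, take $\gamma=\beta$. Otherwise let $\gamma\in Q_1$ defend $\alpha$ against $\beta$, and take any $q\in F(\gamma)$.

- If $q$ does not beat $b$, then $(\beta,b)\cdot(\gamma,q)=(\gamma,b)$ and $(\gamma,b)\cdot(\beta,e)=(\gamma,e)$.
- If $q$ does not beat $a$, then $(\beta,a)\cdot(\gamma,q)=(\gamma,a)$, and (i) gives $e\in F(\gamma)$.
- If $q$ beats both, then $(\alpha,b)\cdot(\gamma,q)=(\alpha,q)$ and $(\beta,a)\cdot(\alpha,q)=(\beta,q)$. By maximality $q\in A$. Let $r\in Q_2$ defend $a$ against $q$. By (ii), $r\in A$, so $Q$ contains $(\gamma,q)\cdot(\beta,r)=(\gamma,r)$. The previous case now applies with $r$ in place of $q$. □

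**Lemma 4.** *Let $z$ be a king of a closed relation $S$. Fix $i$, and suppose $(z_i,z_j)\in S_{ij}$ for all $j\ne i$. Then $z$ is a king of $S'=\{x\in S:x_i=z_i\}$.*

**Proof:** Coordinate $i$ is immediate. For $j\ne i$ we have $z_j\in S'_j$. If $b\in S'_j$ beats $z_j$, take a defender $e\in S_j$. Lemma 3, applied to $S_{ij}$ with $\alpha=\beta=z_i$, gives $e\in S'_j$. □

We next consider a tuple that misses a relation but can be repaired in any one coordinate. Such tuples, and their connection with linear equations, are studied by Zhuk (2017).

**Lemma 5.** *Let $S\subseteq D^n$ be closed, with $n\ge3$, and let $z\notin S$ be a king of $S$. Suppose that for each $i$ there is a value $u_i$ with $z^i=z[i:=u_i]\in S$. Then the $u_i$ can be chosen so that every $\{z_i,u_i\}$ is a minority pair.*

**Proof:** For any choice of the $u_i$,
$$\text{if $z_k$ beats $u_k$, then $u_i$ beats $z_i$ for every $i\ne k$,}\tag{1}$$
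since otherwise $z^k\cdot z^i=z$.

Suppose some $u_i$ beats $z_i$. By (1), at most one index $k$ has $z_k$ beating $u_k$. As $n\ge 3$, there is $k\ne i$ such that $z_k$ does not beat $u_k$.

Fix the coordinates other than $i$ and $k$ to their values in $z$, one at a time. The tuples $z^i$ and $z^k$ survive every step and supply the pairs required by Lemma 4. We obtain a closed binary relation $Q$ on coordinates $(k,i)$ that has $(z_k,z_i)$ as a king. It contains $(z_k,u_i)$, $(u_k,z_i)$ and
$$(u_k,z_i)\cdot(z_k,u_i)=(u_k,u_i).$$
Let $e\in Q_2$ defend $z_i$ against $u_i$. Lemma 3, with $\beta=u_k$, gives $z[i:=e]\in S$. So we may replace $u_i$ by $e$, which does not beat $z_i$.

After these replacements no $u_i$ beats $z_i$, and by (1) no $z_i$ beats $u_i$. If coordinate $i$ had a majority pair and coordinate $k$ a minority pair, then $t(z^i,z^k,z^k)=z$. If all pairs were majority pairs, then $t(z^1,z^2,z^3)=z$. Hence all are minority pairs. □

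**Lemma 6.** *If $z\in\langle Y\rangle$ is a king of $Y$, then $z'=succ(z,Y,x)$ belongs to $S=\langle Y\cup\{x\}\rangle$.*

**Proof:** Suppose not. Choose a minimal $J$ with $z'_J\notin S_J$, and project everything on $J$. Since $z,x\in S$, the set $J$ contains a switched coordinate $k$ and a kept coordinate $j$. It suffices to find a value $e$ that does not beat $z_j$ and has $z'[j:=e]\in S$. Then $z\cdot z'[j:=e]=z'$ lies in $S$, a contradiction.

If $|J|\ge3$, Lemma 5 provides $e$. So let $J=\{k,j\}$, and write
$$z=(z_k,z_j),\qquad x=(x_k,x_j),\qquad z'=(x_k,z_j).$$
If $x_j$ does not beat $z_j$, take $e=x_j$. Otherwise, since $j$ is kept, some $(q,e)\in Y$ has $e$ defending $z_j$ against $x_j$. If $q$ does not beat $x_k$, then $x\cdot(q,e)=(x_k,e)\in S$, as required.

If $q$ beats $x_k$, then it beats $z_k$ by Lemma 1. In that case $S$ contains
$$z\cdot(q,e)=(q,z_j)\qquad\text{and}\qquad (q,z_j)\cdot x=(q,x_j).$$
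Lemma 3, with the king $z'$ and $\beta=q$, gives $(x_k,e)\in S$. □

**Lemma 7.** *Let $z\in S$ be a king of a closed relation $S$. Let $K\subseteq S$ be nonempty, with $v\cdot w\in K$ and $w\cdot v\in K$ whenever $v\in K$ and $w\in S$. Then $z\in K$.*

**Proof:** Take $v\in K$. If $v_1$ beats $z_1$, replace $v$ by $v\cdot w$, where $w\in S$ and $w_1$ defends $z_1$ against $v_1$. Now $z\cdot v\in K$ has first entry $z_1$. Restrict both $S$ and $K$ to the tuples with this first entry. By Lemma 4 the hypotheses still hold. Repeating the argument for the other coordinates leaves $K=\{z\}$. □

We can now prove the main structural fact. When all pairs are majority pairs, it follows from the theorem of Baker and Pixley (1975).

**Lemma 8.** *If $S$ is closed, then every king of $S$ that lies in $hull(S)$ belongs to $S$.*

**Proof:** Suppose a king $z\in hull(S)$ is not in $S$. Project on a minimal set of coordinates on which $z$ misses $S$, and call these coordinates $1,\dots,n$. Since $S$ and its hull have the same projections on pairs, $n\geq3$. Take $u_i$ and $z^i$ from Lemma 5, and put $W_i=\{z_i,u_i\}$.

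Identify $W=\prod_i W_i$ with $\mathbb F_2^n$, with $z$ as the origin. On $W$ the operation $t$ is the sum of its arguments. So $S\cap W$ is an affine subspace that contains the unit vectors and omits the origin. It therefore consists of exactly the vectors of odd weight. We will extend this parity equation to all of $S$.

*Step 1: no two tuples of $S$ differ only in one coordinate $i$ and have the entries $z_i$ and $u_i$ there.*

Write tuples as $(c,v)$, with coordinate $i$ first. Let
$$F=\{v:(c,v)\in S\text{ for some }c\in W_i\},\qquad K=\{v:(c,v)\in S\text{ for both }c\in W_i\}.$$
The relation $F$ is closed and contains $\hat z$, the tuple $z$ without its $i$th entry.

We claim that $\hat z$ is a king of $F$. Suppose $b\in F_k$ beats $z_k$, and let $e\in S_k$ be a defender. Some $c\in W_i$ has $(c,b)\in S_{ik}$. Hence $(z_i,z_k)\cdot(c,b)=(z_i,b)$ is in $S_{ik}$. Lemma 3, with $\alpha=\beta=z_i$, gives $(z_i,e)\in S_{ik}$, so $e\in F_k$.

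Now let $v\in K$ and $w\in F$, say $(c,w)\in S$ with $c\in W_i$. Put $v'=t(v,w,w)$ and $v''=t(v',v',w)$. For both $c'\in W_i$ we have
$$\begin{aligned}(c',v)\cdot(c,w)&=(c',v\cdot w),\\ t\big((c',v),(c,w),(c,w)\big)&=(c',v'),\\ t\big((c',v'),(c,v'),(c,w)\big)&=(c',v'').\end{aligned}$$
These equations show in turn that $v\cdot w$, $v'$ and $v''$ lie in $K$. Checking the three kinds of pair shows that $v''=w\cdot v$. If $K$ were nonempty, Lemma 7 would give $\hat z\in K$, and hence $z\in S$. So $K$ is empty.

*Step 2: a linear equation separates $z$ from $S$.*

For $i\ne k$, let $\sigma^{ik}(x)=t(x,z^i,z^k)$. This map acts coordinatewise and sends $S$ into $S$. On $W$ it flips coordinates $i$ and $k$. Consider the compositions of such maps that fix $W$ pointwise, including the identity. Choose one, $p=(p_1,\dots,p_n)$, that minimizes $\sum_j|p_j(D)|$.²

For each $\sigma=\sigma^{ik}$, the map $\sigma\circ\sigma\circ p$ also fixes $W$ pointwise. By minimality, each component $\sigma_j$ is injective on $p_j(D)$. This component permutes $W_j\subseteq p_j(D)$, and $\sigma_j(c)\in W_j\cup\{c\}$ for every $c$. Hence $\sigma_j$ fixes every value in $p_j(D)\setminus W_j$.

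Let $x\in S$ and $y=p(x)\in S$. If $y_i\in W_i$ and $y_k\notin W_k$, then $y$ and $\sigma^{ik}(y)$ differ exactly in coordinate $i$, contrary to Step 1. So either no $y_i$ lies in $W_i$, or $y$ is a vector of odd weight in $W$. In both cases,
$$[\,p_1(x_1)\in W_1\,]+\sum_{i=1}^n[\,p_i(x_i)=u_i\,]=0\pmod 2,$$
where brackets denote truth values. The left side is a linear function of $\Phi(x)$, so it vanishes on $hull(S)$. At $x=z$ it equals 1, a contradiction. □

**Corollary 1.** *Let the target $R$ be closed. At line 7 of every round, $Y\not\subseteq hull(P\cap Y)$.*

**Proof:** The tuple $z$ is negative. By Lemmas 1 and 6, it is a king of $Y$ and belongs to $\langle Y\rangle$. Suppose $Y\subseteq hull(P\cap Y)$, and put $S=\langle P\cap Y\rangle\subseteq R$. By Lemma 2, $\langle Y\rangle\subseteq hull(S)$. Also $Y_i=(P\cap Y)_i=S_i$ for every $i$, so $z$ is a king of $S$. Lemma 8 gives $z\in S\subseteq R$, a contradiction. □

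### 4.2. The number of rounds

During a round, $z$ may stop violating one clause and start violating another. The new clause need not be violated by any example in the sample. Nevertheless, any clause violated at the end of the round determines the whole group.

**Definition 7.** Let $C$ be the clause $\bigvee_{i\in I}(x_i\ne a_i)$. A sequence $y^1,\dots,y^\ell$ is *$C$-safe* if, whenever $i\in I$ and $y^s_i$ beats $a_i$, some $y^r_i$ with $r<s$ defends $a_i$ against $y^s_i$. Let $X[C]$ be the set of examples that occur in some $C$-safe sequence drawn from $X$.

**Lemma 9.** *If $z$ violates a clause $C$ of the target at line 7, then $Y=X[C]$.*

**Proof:** List $Y$ as $y^1,y^2,\dots$ in order of arrival. We claim that the following holds throughout the round, in every coordinate $i$:

> If $y^s_i$ beats $z_i$, then some $y^r_i$ with $r<s$ defends $z_i$ against it.

This is true initially. If coordinate $i$ is kept when $x$ arrives and $x_i$ beats $z_i$, then a defender is already present. Suppose instead that the coordinate is switched to $x_i$. By Lemma 1, a value $y^s_i$ that beats $x_i$ also beats the old $z_i$. Its earlier defender does not beat the old $z_i$, and so does not beat $x_i$. This proves the claim.

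At line 7 we have $z_I=a$. The list is therefore $C$-safe, and $Y\subseteq X[C]$.

Conversely, suppose a $C$-safe sequence from $X$ has a term outside $Y$, and let $x$ be the first such term. Its predecessors lie in $Y$, so $succ(z,Y,x)$ keeps every coordinate in $I$. This successor violates $C$, and the loop at line 4 could not have ended. □

**Theorem 1.** *Let $R\subseteq D^n$ be a closed relation of size at most $m$. Given $M$ labeled examples, KINGS returns a hypothesis that agrees with all of them and has at most $mn^2d^2$ rules. It makes at most $mn^2d^2M^2$ membership queries and runs in polynomial time. Consequently, closed relations are learnable in time polynomial in $n,m,d,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof:** Every $x\in X\cap box(Y)$ has $succ(z,Y,x)=z$. So at line 7 we have $Y=X\cap box(Y)$. It follows that no positive example violates a rule or is deleted. When the algorithm stops, every negative example violates some rule.

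Fix a sentence for $R$ with at most $m$ clauses. Charge each round to a clause $C$ that $z$ violates at line 7. Let $X'$ be the set that remains after line 8. By Lemma 9,
$$X'[C]\subseteq X[C]\cap X'=Y\cap X'\subseteq hull(P\cap Y).$$
Corollary 1 now gives
$$rank(X'[C])\le rank(P\cap Y)<rank(Y)=rank(X[C]).$$
Deleting examples never increases $rank(X[C])$, and this rank is at most $n^2d^2$ initially. Thus each clause is charged at most $n^2d^2$ times. A round uses at most $M^2$ queries and polynomial time.

A rule is described by a box and at most $n^2d^2$ tuples. The hypothesis therefore has $O(mn^5d^4\log d)$ bits, whatever the value of $M$. By the Occam bound of Blumer et al. (1987), it suffices to take
$$M=O\big((mn^5d^4\log d+\log(1/\delta))/\varepsilon\big).\qquad □$$

## 5. Extensions and limits

### 5.1. More succinct targets

The same algorithm handles some targets that need exponentially many clauses. Call a nonempty set $U$ of values *uniform* if every value outside $U$ beats all of $U$ or none of it. Call a property $\psi$ of tuples *monotone* if a tuple that fails $\psi$ still fails it when an entry is replaced by a value that beats that entry. A *meta-clause* is an implication
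$$\Big(\bigwedge_{i\in I}x_i\in U_i\Big)\Rightarrow\psi(x)$$
in which the $U_i$ are uniform and $\psi$ is monotone. Ordinary clauses and the meta-clauses of Angluin, Frazier and Pitt are examples. When $t$ is the Boolean minority operation, so is a whole system of linear equations.

**Theorem 2.** *Theorem 1 holds for every closed relation defined by $m$ meta-clauses.*

**Proof:** In Definition 7, choose any $a_i\in U_i$ and impose the condition only on values $y^s_i\notin U_i$. If such a value beats $a_i$, it beats all of $U_i$. A defender against it then lies outside $U_i$ and defends every member of $U_i$. So the definition does not depend on the choice of $a_i$, and in Lemma 9 we may take $a=z_I$.

The first inclusion in that lemma is proved as before. In the second, a coordinate $i\in I$ can be switched only to a value in $U_i$. The successor still fails $\psi$, because each switched entry is replaced by a value that beats it. The rest of the analysis is unchanged. □

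### 5.2. The dichotomy

Call a family of targets *CNF-hard* if its learnability would imply that of all Boolean CNF formulas, in the sense of Section 2.3.

Bulatov's theorem (2011; 2016, Theorem 1.1) says the following. Satisfiability over a conservative constraint language is tractable if every pair of values admits a polymorphism that acts on it as a semilattice, majority or minority operation. Otherwise it is NP-complete.

**Theorem 3.** *A conservative class is learnable if it satisfies Bulatov's condition, and is CNF-hard otherwise.*

**Proof:** Every polymorphism of a conservative class returns one of its arguments.

Suppose the condition holds. Then each pair $B$ admits a ternary polymorphism $t_B$ whose restriction to $B$ is invariant under cyclic shifts of the arguments. Start with a projection $t$. For each pair $B$ in turn, replace $t$ by
$$t_B\big(t(x,y,z),\,t(y,z,x),\,t(z,x,y)\big).$$
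The new operation is cyclically invariant on $B$. It agrees with the old one on each pair where the old one was cyclically invariant. The final operation therefore satisfies Definition 3, and Theorem 1 applies.

Suppose the condition fails on a pair $B$. By Post (1941), a clone of idempotent Boolean operations with no semilattice, majority or minority operation contains only projections. So every polymorphism is a projection on $B$, and every relation over $B$ belongs to the class.

Identify $B$ with $\{0,1\}$. A CNF formula with $m$ clauses becomes a member of the class of size at most $m+nd$, by adding unit clauses that exclude the other values. Queries outside $B^n$ are answered "no," and all other queries and examples pass through unchanged. □

### 5.3. Three values

On three values conservativity can be dropped. We use the following known results about a class that contains every singleton $\{a\}$.

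(a) Either the class has a Taylor polymorphism, or there are $B\subseteq D$ and a surjection $\pi:B\to\{0,1\}$ such that the class contains the coordinatewise preimage of every Boolean relation (Bulatov & Jeavons, 2001). The first case is the tractable side of the satisfiability dichotomy.

(b) In the first case, the polymorphisms include a minimal Taylor clone (Barto et al., 2024). On three values there are 24 such clones up to renaming (Brady, 2022). Nineteen are conservative. Two others contain an edge operation. Each of the remaining three is generated by a ternary operation on a three-element subset of $\{0,1\}^2$. This operation is conjunction in the first bit, and conjunction, majority or minority in the second.

(c) The relations preserved by a fixed edge operation are learnable in polynomial time from equivalence queries with polynomially evaluable hypotheses (Idziak et al., 2010). They are therefore PAC-learnable (Angluin, 1988).

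**Theorem 4.** *Let $d=3$. A class that contains every singleton is learnable if it has a Taylor polymorphism, and is CNF-hard otherwise.*

**Proof:** The conservative clones in (b) are covered by Theorem 3, and those with an edge operation by (c). For the other three, replace each variable by its two bits. The target becomes a Boolean relation of size at most $m+n$. It is closed in the sense of Section 2.2, since different coordinates may have different operations. Queries that use the fourth pair of bits are negative. So Theorem 1 applies.

Now take $B$ and $\pi$ as in (a). We may assume $|\pi^{-1}(1)|=1$. Given a CNF formula with $m$ clauses, use the standard device of adding a variable $u'$ for each variable $u$, with the clauses $u\vee u'$ and $\neg u\vee\neg u'$. Replace each positive literal $u$ in the original clauses by $\neg u'$.

Under the preimage, a clause with only negative literals remains one clause, and $u\vee u'$ becomes at most four. Unit clauses exclude $D\setminus B$. We obtain a member of the class of size $m+O(n)$. Examples are translated by fixing a preimage for each bit. A query is negative unless it encodes an assignment to the original variables, and in that case the original oracle answers it. □

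### 5.4. The operation must be known

A CNF formula is *renamable Horn* if complementing some of its variables makes it Horn. Its models form a closed relation, but the learner is not told which value beats which in each coordinate. Arias et al. (2006) showed that these formulas have no polynomial certificates, which rules out proper exact learning. The next result allows arbitrary hypotheses.

**Theorem 5.** *Renamable Horn formulas are CNF-hard.*

**Proof:** Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses. Give variable $i$ a block of $L\geq 2$ bits and an independent, uniformly random, nonconstant string $w^i\in\{0,1\}^L$. Read the blocks $0^L$, $1^L$ and $w^i$ as false, true and unassigned. Let $R_w$ consist of the tuples in which every block has one of these three forms and no clause of $\varphi$ has all its literals false.

Complement the positions where $w^i$ is 1. The allowed blocks become $w^i$, its complement, and $0^L$. They are defined by equalities within the support of $w^i$, equalities outside it, and one negative clause of length two. Each truth value is now signaled by one bit being 1, so each clause of $\varphi$ becomes a negative clause. Thus $R_w$ has a renamable Horn formula with $m+O(nL)$ clauses.

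Simulate a learner for $R_w$, with confidence parameter $\delta/2$, for its time bound $q$. Encode examples by constant blocks. Answer queries whose blocks are all constant from the oracle for $\varphi$, and answer all other queries "no."

This simulation does not depend on $w$. It answers a query incorrectly only if some block $i$ equals $w^i$. So it differs from a true run on $R_w$ with probability at most $qn/(2^L-2)$. Since $q$ is polynomial in $L$ and the other parameters, a polynomially bounded $L$ makes this at most $\delta/2$. With probability at least $1-\delta$, the output hypothesis, restricted to constant blocks, has error at most $\varepsilon$ for $\varphi$. □

## 6. Conclusions

For conservative classes over any finite domain, and for classes with constants over three values, the condition that makes satisfiability tractable also makes learning with membership queries tractable. Unless general CNF is learnable, no other class of either kind is learnable.

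Our results are for PAC learning with membership queries. For Horn sentences, Angluin, Frazier and Pitt obtain exact identification and a much smaller polynomial. We have not proved exact identification for the general case. The difficulty is that a successor can violate a clause that none of the merged examples violates, which their analysis excludes for intersections.

We also do not know whether every class with a Taylor polymorphism is learnable on four or more values. A concrete test case is the commutative idempotent product on $\{a,b,c,*\}$ in which $a\cdot b=a\cdot c=a$, $b\cdot c=*$, and $*$ beats every other value. Here $a$ is a king of $\{a,b\}$ and of $\{a,c\}$, but not of the closed set they generate together. Our proof has no counterpart for this situation.

## Notes

1. This class contains a copy of every Horn relation, so it has too many relations to have an edge polymorphism. It also contains the graph of the cyclic shift of its three values. No semilattice operation preserves that graph, because a finite semilattice has a unique absorbing element.
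2. Choosing a map of minimal range is a standard device of tame congruence theory (Hobby & McKenzie, 1988).
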